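# Hybrid likelihood with freely chosen bins

Claude

*Autonomous unpublished manuscript*

*Abstract:* Histogram controlled hybrid likelihood pulls a parametric fit towards the observed frequencies of a set of bins. We ask how far the estimate can be moved by someone who picks the bins, and their number, after seeing the data. For a class of models including the normal, log-normal and Weibull families, the usual linear expansion is shown to hold uniformly over all histograms, so the root-$n$ rate survives every selection rule. In log-concave location models we find the two extreme estimates exactly, for each sample, from a concave majorant and a convex minorant. They are root-$n$ consistent if and only if the score satisfies an integrability condition strictly stronger than finite Fisher information, and we identify their limit law. With balance parameter $a$, the largest shift in a given direction is asymptotically $a/(2\sqrt{1-a})$ standard errors times a $\chi_4$ variable in the Laplace model. The same law appears as $a\to1$ whenever the score is slowly varying on the quantile scale. Under misspecification, the attainable estimates no longer shrink to a point.

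## 1. Introduction and summary

The bins of a histogram are seldom fixed before the data arrive. As long as the histogram is only a picture, this has no bearing on the estimates that are reported. The matter is different when the histogram takes part in fitting a model. In this article we determine how much the choice of bins can then influence the fit.

The hybrid likelihood of Hjort, McKeague and Van Keilegom (2018) is

$$\mathrm{HL}_n(\theta)=L_n(\theta)^{1-a}\,\mathrm{EL}_n[\mu(\theta)]^a. \tag{1.1}$$

Here $L_n$ is a parametric likelihood, $\mathrm{EL}_n$ is the empirical likelihood for a control parameter $\mu$, and $a\in[0,1)$ is the balance parameter. Its maximizer is called the MHL estimator. Dæhlen and Hjort (2024) develop the theory outside model conditions. They illustrate the method with the bin probabilities of a histogram as controls, and in their main application they cut the line at the sample median, which is then treated as a fixed number. This raises a question which does not seem to have been considered. Given the data, the model and $a$, what is the range of the MHL estimator over all histograms?

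Existing results do not give the answer. The plug-in theorem of Dæhlen and Hjort (2024) and the tuning theory of Dæhlen, Hjort and Hobæk Haff (2026) concern finitely many parameters entering smoothly, whereas cut points enter through indicators and may be as numerous as the observations. The classical theory of random cells, see Moore and Spruill (1975), Pollard (1979) and Andrews (1988), treats a fixed number of cells which settle down as $n$ grows. Maximum spacing estimation (Cheng and Amin, 1983; Ranneby, 1984) uses many random cells, but according to one prescribed rule. Closer in aim are Berk et al. (2013), who protect against arbitrary selection of regressors, and Andrews, Chen and Tecchio (2025), who study the range of estimates obtained by reweighting a fixed set of moment conditions. In our problem the moment conditions themselves are selected, from an infinite-dimensional family.

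In Section 2 we observe that choosing a histogram amounts to choosing the knots of a linear interpolant of the empirical process. Section 3 draws two consequences. All interpolants lie below one martingale envelope, which gives an expansion valid simultaneously for all histograms. Moreover, the highest interpolant is the concave majorant, so that in location models the most extreme histogram is essentially that of Grenander (1956). This leads to an exact formula for the range, and to a necessary and sufficient condition for it to be of order $1/\sqrt n$.

Section 4 describes how the range depends on $a$, and Section 5 treats misspecified models. Section 6 includes an example showing that consistency can be lost for histograms in the plane. Proofs are collected in the supplementary material.

## 2. Histogram controls

Let $Y_1,\dots,Y_n$ be i.i.d. real variables with empirical distribution function $F_n$. The model has densities $f_\theta$, positive on a common open interval, with distribution functions $F_\theta$ and score functions $u_\theta$. The parameter set $\Theta\subseteq\mathbb R^p$ is open and convex.

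A *histogram* $\mathcal C$ is a division of this interval into right-closed bins $C_1,\dots,C_k$ by cut points $c_1<\dots<c_{k-1}$, where $k\ge1$ is arbitrary. Write $N_j$ for the bin counts and $p_j(\theta)=\Pr_\theta(Y\in C_j)$ for the control parameters. If some bin is empty, the empirical likelihood vanishes for every $\theta$. We therefore call $\mathcal C$ *admissible* if no bin is empty. In that case the optimal weights are constant within bins, and $\mathrm{EL}_n=\prod_j[p_j(\theta)/N_j]^{N_j}$. Up to a constant, the logarithm of (1.1) is then

$$h_{\mathcal C}(\theta)=(1-a)\sum_{i=1}^n\log f_\theta(Y_i)+a\sum_{j=1}^kN_j\log p_j(\theta). \tag{2.1}$$

We use (2.1) as a definition for every histogram, and write $\hat\theta_{\mathcal C}$ for a maximizer. The associated score, divided by $n$, is

$$S_{\mathcal C}(\theta)=\frac{1-a}{n}\sum_{i=1}^nu_\theta(Y_i)+a\sum_{j=1}^k\frac{N_j}{n}\,\mathrm E_\theta[u_\theta(Y)\mid Y\in C_j]. \tag{2.2}$$

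This expression is simpler on the quantile scale. A *knot set* is a closed set $\pi\subseteq[0,1]$ containing $0$ and $1$. For a function $x$ on $[0,1]$, let $I_\pi x$ agree with $x$ on $\pi$ and be linear across each gap of $\pi$. Put

$$v_\theta=u_\theta\circ F_\theta^{-1},\qquad X_{n,\theta}(s)=\sqrt n\,[F_n(F_\theta^{-1}(s))-s],$$

and let $\pi(\mathcal C,\theta)=\{0,F_\theta(c_1),\dots,F_\theta(c_{k-1}),1\}$. The last sum in (2.2) is the integral of $v_\theta$ with respect to the interpolant of $F_n\circ F_\theta^{-1}$ at these knots. Integration by parts, justified in Section S1, gives

$$\sqrt n\,S_{\mathcal C}(\theta)=-\int\big[(1-a)X_{n,\theta}+a\,I_{\pi(\mathcal C,\theta)}X_{n,\theta}\big]\,dv_\theta. \tag{2.3}$$

Integrals on the quantile scale are over $(0,1)$ unless otherwise stated.

## 3. Hybrid likelihood with data-driven bins

Throughout this section and the next, the data follow $f_{\theta_0}$.

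### 3.1 A uniform expansion

For a left-continuous function $v$ of locally bounded variation, define

$$\Lambda(v)=\int\sqrt{s(1-s)}\,|dv|(s).$$

We write $u=u_{\theta_0}$ and $v=v_{\theta_0}$, and use the following conditions.

- **(C1)** The functions $\log f_\theta(y)$ and $\log\Pr_\theta(Y\in C)$ are concave in $\theta$ for every $y$ and every bin $C$, and $u_\theta(y)$ is a supergradient of the first.
- **(C2)** The model is differentiable in quadratic mean at each $\theta$, with score $u_\theta$, and the Fisher information $J$ at $\theta_0$ is non-singular.
- **(C3)** Each $v_\theta$ is left-continuous and of locally bounded variation, $\Lambda(v)<\infty$, and $\Lambda(v_\theta-v)\to0$ as $\theta\to\theta_0$.

As an example, take $F_\theta(y)=F(\beta y-\alpha)$, where $F$ has a positive log-concave density $f$, and let $w=-f'/f$. Then (C1) follows from the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave; see also Pratt (1981). The vector $v_\theta$ is a continuously varying linear transformation of $(w(z),\,1-zw(z))$, evaluated at $z=F^{-1}(s)$. Hence (C2) and (C3) hold when $\sqrt{F(1-F)}$ is integrable against the variations of $w(z)$ and $zw(z)$. This covers the two-parameter normal, logistic, Laplace and Gumbel families and, after taking logarithms, the log-normal and Weibull families.

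Let $v_\pi$ be obtained by averaging $v$ over each gap of $\pi$, and set

$$J_\pi=\int v_\pi v_\pi^T\,ds,\qquad J_{a,\pi}=(1-a)J+aJ_\pi.$$

Finally, let $u_{\mathcal C}(y)$ be the conditional mean of $u(Y)$ in the bin containing $y$.

**Theorem 1.** *Assume (C1)–(C3) and fix $a_0<1$. With probability tending to one, (2.1) has a maximizer for every histogram $\mathcal C$ and every $a\in[0,a_0]$. With $\pi=\pi(\mathcal C,\theta_0)$,*

$$\sqrt n(\hat\theta_{\mathcal C}-\theta_0)=J_{a,\pi}^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big[(1-a)u(Y_i)+a\,u_{\mathcal C}(Y_i)\big]+o_{\rm pr}(1), \tag{3.1}$$

*uniformly in $\mathcal C$, in $a$ and in the choice of maximizer. Both sides are uniformly $O_{\rm pr}(1)$.*

No restriction is placed on the number of bins, their sizes, or the way they are selected. To describe the limit, let $B$ be a Brownian bridge and define

$$\varphi(s)=-\int_0^sv(w)\,dw,\qquad Z_\pi(x)=-\int I_\pi x\,dv,\qquad Z=-\int B\,dv.$$

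Then $Z\sim\mathrm N(0,J)$, and the process $B_0=B+\varphi^TJ^{-1}Z$ is independent of $Z$. The displacement from the maximum likelihood estimator $\hat\theta_{\rm ml}$ is described by

$$D_\pi=a\,J_{a,\pi}^{-1}Z_\pi(B_0). \tag{3.2}$$

**Corollary 1.** *Assume (C1)–(C3) and fix $a<1$.*

*(a) Let $\hat{\mathcal C}$ be data-driven, with $\pi(\hat{\mathcal C},\theta_0)$ converging in probability, in Hausdorff distance, to a non-random knot set $\pi$. Then $\sqrt n(\hat\theta_{\hat{\mathcal C}}-\theta_0)$ is asymptotically normal with mean zero and variance*

$$J_{a,\pi}^{-1}\big[(1-a)^2J+a(2-a)J_\pi\big]J_{a,\pi}^{-1}.$$

*In particular, the estimator is efficient whenever $\max_jN_j/n\to0$ in probability.*

*(b) For $c\in\mathbb R^p$, the infimum and supremum of $\sqrt n\,c^T(\hat\theta_{\mathcal C}-\theta_0)$ over admissible histograms converge in distribution to*

$$c^TJ^{-1}Z-R^-\quad\text{and}\quad c^TJ^{-1}Z+R^+,\qquad R^\pm=\max_\pi(\pm c^TD_\pi).$$

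*The convergence is joint with that of $\sqrt n(\hat\theta_{\rm ml}-\theta_0)$ to $J^{-1}Z$. The pair $(R^-,R^+)$ is finite and independent of $Z$.*

**Remark 1.** For finite $\pi$, the variance in (a) is the one found for fixed controls by Hjort et al. (2018). Under model conditions, cuts at sample quantiles may therefore be treated as fixed.

### 3.2 The extreme histograms

From here on we consider location models $f_\theta(y)=f(y-\theta)$, where $f$ is positive on $\mathbb R$, log-concave, and has finite Fisher information. We choose the unit of measurement so that $J=1$, and let $u$ now denote the left-continuous version of $-f'/f$. Conditions (C1) and (C2) hold. The function $v_\theta=v=u\circ F^{-1}$ is non-decreasing and free of $\theta$, and $\varphi=f\circ F^{-1}$ is concave. We do not assume (C3).

Fix $0<a<1$, and take $\hat\theta_{\mathcal C}$ to be the smallest maximizer of (2.1). Let $\hat\theta^-$ and $\hat\theta^+$ be its infimum and supremum over admissible histograms. For given $\theta$, put $U_i=F(Y_{(i)}-\theta)$, where $Y_{(1)}<\dots<Y_{(n)}$ are the order statistics. Define two distribution functions on $[0,1]$:

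- $H_\theta^-$ is the least concave majorant of the points $(0,0)$, $(1,1)$ and $(U_i,i/n)$, for $1\le i<n$;
- $H_\theta^+$ is the greatest convex minorant of the points $(0,0)$, $(1,1)$ and $(U_{i+1},i/n)$, for $1\le i<n$.

**Theorem 2.** *For every sample without ties, the functions*

$$S^\pm(\theta)=\frac{1-a}{n}\sum_{i=1}^nu(Y_i-\theta)+a\int v\,dH_\theta^\pm$$

*are non-increasing, and $\hat\theta^\pm=\min\{\theta:S^\pm(\theta)\le0\}$. The value $\hat\theta^-$ is attained by cutting at the observations corresponding to the vertices of $H^-_{\hat\theta^-}$.*

Once the data are sorted, each evaluation of $S^\pm$ takes $O(n)$ operations. The range can thus be computed by bisection, although there are $2^{n-1}$ ways of grouping the observations. In the next result, $\overline x$ denotes the least concave majorant of $x$ on $[0,1]$.

**Theorem 3.** *The estimators $\hat\theta^\pm$ are root-$n$ consistent if and only if*

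$$\Lambda(v)=\int_{\mathbb R}\sqrt{F(y)[1-F(y)]}\,du(y)<\infty. \tag{3.3}$$

*If (3.3) holds, then $\sqrt n(\hat\theta^\pm-\theta_0)\overset d\to Z\pm R^\pm$ jointly, where $R^-$ is the unique solution $r$ of*

$$(1-a)\,r=a\int\overline{B_0-r\varphi}\;dv, \tag{3.4}$$

*and $R^+$ solves the same equation with $-B_0$ in place of $B_0$. If (3.3) fails, then $\sqrt n(\hat\theta^\pm-\theta_0)\to\pm\infty$ in probability.*

**Remark 2.** An integral of the form (3.3) also governs the central limit theorem for the empirical Wasserstein distance; see del Barrio, Giné and Matrán (1999). Section S3 gives a positive log-concave density with finite Fisher information for which (3.3) fails. In that model every fixed histogram gives a root-$n$ consistent estimator, but a freely chosen one need not.

## 4. The balance parameter

The variables $R^\pm$ measure, in standard errors of $\hat\theta_{\rm ml}$, how far the bins can move the fit in each direction. Their natural scale is

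$$\kappa_a=\frac{a}{2\sqrt{1-a}}.$$

We compare three amounts of freedom: one fixed histogram, a choice among successive refinements specified in advance, and a free choice. Write $\chi_k$ for the square root of a $\chi^2_k$ variable.

**Theorem 4.** *Consider a location model satisfying (3.3).*

*(a) For fixed $\pi$, the variable $D_\pi$ is centred normal with standard deviation at most $\kappa_a$. Equality holds if and only if $J_\pi=(1-a)/(2-a)$.*

*(b) Over any non-random family of knot sets which is totally ordered by inclusion, $\sup_\pi D_\pi$ is stochastically at most $\kappa_a\chi_2$. It has exactly this law if the values $J_\pi$ are dense in $[0,1]$. Consequently, $R^\pm$ is stochastically at least $\kappa_a\chi_2$.*

*(c) In the Laplace model, $R^\pm$ has the law of $\kappa_a\chi_4$, for every $a$.*

*(d) If $|v(s)|$ and $v(1-s)$ are slowly varying as $s\to0$, then $R^\pm/\kappa_a\overset d\to\chi_4$ as $a\to1$.*

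Part (a) is a form of the Kantorovich inequality. It says that fixed bins never bring the efficiency below $1/(1+\kappa_a^2)=4(1-a)/(2-a)^2$. Part (d) applies to the normal, logistic and Gumbel models. Its proof shows that for $a$ near one, a single cut in each tail achieves the largest shift to first order, and each tail contributes two degrees of freedom.

The table evaluates these formulas at the positive values of $a$ used in the histogram illustrations of Dæhlen and Hjort (2024).

| $a$ | 0.25 | 0.50 | 0.75 | 0.99 |
|---|---|---|---|---|
| Lower bound on efficiency, fixed bins | 0.98 | 0.89 | 0.64 | 0.04 |
| Upper bound on mean shift, nested choice | 0.18 | 0.44 | 0.94 | 6.20 |
| Mean largest shift, free choice, Laplace model | 0.27 | 0.66 | 1.41 | 9.31 |

**Remark 3.** Let $q$ be the $1-\gamma$ quantile of $\max(Z+R^+,R^--Z)$. This law is continuous, since $Z$ is independent of $(R^-,R^+)$. By Theorem 3, the interval $\hat\theta_{\hat{\mathcal C}}\pm q/\sqrt n$ has asymptotic coverage at least $1-\gamma$ for every rule selecting an admissible $\hat{\mathcal C}$. No smaller constant has this property.

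## 5. Outside model conditions

Let the data now have a continuous and strictly increasing distribution function $G$, and keep the location model of Section 3.2. Assume that $u$ is continuous and strictly increasing. With $m=f/[F(1-F)]$, assume also that $\mathrm E\,m(Y-\theta)<\infty$ for all $\theta$. For the normal model this is a first moment condition, and for the logistic model it always holds.

Let $\theta_{\mathcal C}$ be the zero of $\sigma_{\mathcal C}(\theta)=\mathrm E\,S_{\mathcal C}(\theta)$. This is the minimizer of the hybrid divergence of Dæhlen and Hjort (2024), when that divergence is finite. Let $\theta^-$ and $\theta^+$ be the infimum and supremum of $\theta_{\mathcal C}$ over all histograms, and let $\theta_0$ be the zero of $\mathrm E\,u(Y-\theta)$.

**Theorem 5.** *The numbers $\theta^\pm$ are finite, and $\hat\theta^\pm\to\theta^\pm$ almost surely. Unless $G$ belongs to the model, $\theta^-<\theta_0<\theta^+$. For the $\mathrm N(\theta,1)$ model,*

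$$\min(\theta^+-\theta_0,\ \theta_0-\theta^-)\ \ge\ \frac a2\int_{\mathbb R}|G(y)-\Phi(y-\theta_0)|\,dy.$$

Any misspecification therefore allows the limit to be moved in both directions. In the normal model, the limiting range is at least $a$ times the Wasserstein distance between the truth and the limiting maximum likelihood fit.

## 6. Concluding remarks

We have seen that, under a correct model satisfying (C1)–(C3), no choice of bins moves the MHL estimator by more than $O_{\rm pr}(1/\sqrt n)$. In location models the possible movement can be computed from the sample, and reported along with the estimate.

The uniformity is special to histograms on the line. Let the data be bivariate normal with mean $(\theta,0)$ and identity covariance, with $\theta_0=0$ and $n$ even. Divide the plane into horizontal strips holding two observations each, and cut strip $j$ at the smaller first coordinate $V_j$. The resulting rectangles are all occupied, and the $V_j$ are i.i.d. with density $2\Phi'(1-\Phi)$. The score converges to

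$$-(1-a)\theta+\tfrac a2\,\mathrm E\rho(V_1-\theta),\qquad\rho=\frac{\Phi'\,(2\Phi-1)}{\Phi(1-\Phi)}.$$

Since $\rho$ is odd, $\mathrm E\rho(V_1)=\int_{\mathbb R}\rho\,\Phi'(1-2\Phi)\,dy<0$. The limit is thus negative at some $\theta<0$, and by concavity the estimator is inconsistent for every $a>0$.

Some questions remain. Theorem 1 uses concavity to pass from scores to global maximizers, and Theorem 2 uses a scalar monotone score. We have no exact description of the attainable set when location and scale are both unknown. Theorem 4(d) gives no rate of convergence. It is also natural to ask whether $R^\pm$ is stochastically at least $\kappa_a\chi_4$ in every log-concave location model. We have proved this only with $\chi_2$ in place of $\chi_4$.

---

# Supplementary material

We use two standard consequences of differentiability in quadratic mean; see van der Vaart (1998, Chs. 6–7). First, $\theta\mapsto f_\theta$ is differentiable in $L^1$ with derivative $u_\theta f_\theta$. Together with (C1), this makes $S_{\mathcal C}$ a supergradient of $h_{\mathcal C}/n$. Second, the laws of the sample under $\theta_0$ and $\theta_0+t/\sqrt n$ are mutually contiguous for each fixed $t$. Statements about suprema are in outer probability where necessary.

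## S1. Linear interpolants

For a bounded function $x$ on $[0,1]$ with $x(0)=x(1)=0$, define

$$x^*(s)=(1-s)\sup_{l\le s}\frac{|x(l)|}{1-l}+s\sup_{r\ge s}\frac{|x(r)|}{r},\qquad0<s<1.$$

**Lemma 1.**

*(a) For every knot set $\pi$, we have $|I_\pi x|\le x^*$.*

*(b) If $x$ is a uniform empirical process or a Brownian bridge, then $\mathrm E\,x^*(s)\le4\sqrt{s(1-s)}$.*

*(c) If $x$ has a concave modulus of continuity $\omega$, and $\pi$ and $\pi'$ are within Hausdorff distance $\eta$, then $\|I_\pi x-I_{\pi'}x\|_\infty\le4\omega(\eta)$.*

*(d) If $x$ is continuous, then $I_\pi x\le\overline x$, with equality for $\pi=\{x=\overline x\}$.*

*Proof.* Part (a) is clear for $s\in\pi$. If $s$ lies in a gap $(l,r)$, the weights of $x(l)$ and $x(r)$ in $I_\pi x(s)$ satisfy

$$\frac{r-s}{r-l}\le\frac{1-s}{1-l},\qquad\frac{s-l}{r-l}\le\frac sr.$$

In (b), $x(l)/(1-l)$ is a martingale, $x(r)/r$ is a reverse martingale, and $\mathrm E\,x(s)^2=s(1-s)$. Doob's $L^2$ inequality bounds the mean of each term in $x^*(s)$ by $2\sqrt{s(1-s)}$.

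For (c), suppose $s$ lies in a gap of length $L$, at distance $d$ from the nearer endpoint. Concavity of $\omega$ gives

$$|I_\pi x(s)-x(s)|\le(d/L)\,\omega(L)+\omega(d)\le2\omega(d).$$

The function $I_{\pi\cup\pi'}x-I_\pi x$ equals $x-I_\pi x$ on $\pi\cup\pi'$ and is linear across the gaps of this set. It is therefore bounded by $2\omega(\eta)$, and the same holds with $\pi$ and $\pi'$ interchanged.

Part (d) holds because a concave function lies above its chords, and $\overline x$ is linear across each gap of the contact set. ∎

We next record the integration by parts formulas. Let $v$ be left-continuous, with integral zero and $\int s(1-s)\,|dv|<\infty$. The last condition holds if $\Lambda(v)<\infty$, and also if $v$ is monotone and integrable. With $x_w(s)=1(w\le s)-s$, we have

$$v(w)=-\int x_w(s)\,dv(s), \tag{S1.1}$$

since the two sides have the same increments and both integrate to zero. By Fubini's theorem,

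$$\int v\,dH=-\int[H(s)-s]\,dv(s) \tag{S1.2}$$

for any distribution $H$ on $(0,1)$ with finite support or bounded density. This proves (2.3). For monotone $v$, the integral $\int|x_w|\,dv$ is at most $|v(w)|$ plus a constant, so (S1.2) holds whenever $\int|v|\,dH<\infty$.

Suppose now that $\Lambda(v)<\infty$. Multiplying (S1.1) by $v_\pi(w)^Tt$ and integrating gives

$$Z_\pi(\varphi^Tt)=-J_\pi t. \tag{S1.3}$$

Here Fubini's theorem applies because $\int x_w(s)^2\,dw=s(1-s)$. By (S1.1) and (S1.2), we also have $Z_\pi(x_w)=v_\pi(w)$ for almost every $w$. The bridge $B$ has the same covariance function as $x_U$ with $U$ uniform, so

$$\mathrm{Cov}[Z_\pi(B),Z_{\pi'}(B)]=J_\pi\ \text{ for }\pi\subseteq\pi',\qquad\mathrm{Cov}[Z,B(s)]=-\varphi(s). \tag{S1.4}$$

It follows that $B_0$ is independent of $Z$. By (S1.3), $Z_\pi(B)=Z_\pi(B_0)+J_\pi J^{-1}Z$, and hence

$$J_{a,\pi}^{-1}[(1-a)Z+aZ_\pi(B)]=J^{-1}Z+D_\pi. \tag{S1.5}$$

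Lastly, the Cauchy–Schwarz inequality gives $|\varphi(s)^Tt|\le(t^TJt)^{1/2}\sqrt{s(1-s)}$, and therefore

$$(\varphi^Tt)^*(s)\le2(t^TJt)^{1/2}\sqrt{s(1-s)}. \tag{S1.6}$$

By Lemma 1 and dominated convergence, $J_\pi$ and, almost surely, $Z_\pi(B)$ and $D_\pi$ are continuous in $\pi$ for the Hausdorff distance. The space of knot sets is compact in this distance, and the finite sets are dense.

## S2. Proving Theorem 1 and Corollary 1

By Donsker's theorem, we may work on a space carrying Brownian bridges $B_n$ with $\|X_{n,\theta_0}-B_n\|_\infty=o_{\rm pr}(1)$. Put

$$A_{n,\pi}=(1-a)Z_{[0,1]}(B_n)+aZ_\pi(B_n).$$

By Lemma 1, $\|A_{n,\pi}\|\le\int B_n^*\,|dv|=O_{\rm pr}(1)$, uniformly in $a$ and $\pi$.

**Lemma 2.** *Under (C1)–(C3), for each fixed $t\in\mathbb R^p$,*

$$\sqrt n\,S_{\mathcal C}(\theta_0+t/\sqrt n)=A_{n,\pi}-J_{a,\pi}t+o_{\rm pr}(1),$$

*uniformly in $\mathcal C$ and $a$, where $\pi=\pi(\mathcal C,\theta_0)$.*

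*Proof.* Write $\theta_n=\theta_0+t/\sqrt n$, $X_n=X_{n,\theta_n}$, $W_n=B_n+\varphi^Tt$ and $\tau_n=F_{\theta_0}\circ F_{\theta_n}^{-1}$. Differentiability in $L^1$ gives

$$\sqrt n\,[\tau_n(s)-s]=\varphi(\tau_n(s))^Tt+o(1)$$

uniformly in $s$. Since $X_n(s)=X_{n,\theta_0}(\tau_n(s))+\sqrt n[\tau_n(s)-s]$, we obtain $\|X_n-W_n\|_\infty=o_{\rm pr}(1)$.

The Hausdorff distance between $\pi_n=\pi(\mathcal C,\theta_n)$ and $\pi$ is at most $\|F_{\theta_n}-F_{\theta_0}\|_\infty$, which tends to zero. The law of $W_n$ does not depend on $n$, and interpolation is a contraction in the supremum norm. Lemma 1(c) therefore shows that

$$\Delta_n=\sup_{\mathcal C}\|I_{\pi_n}X_n-I_\pi W_n\|_\infty=o_{\rm pr}(1).$$

Choose non-random compact intervals $K_n$ increasing to $(0,1)$ so slowly that $\Delta_n|dv|(K_n)=o_{\rm pr}(1)$. By Lemma 1(a), the norm of $\int I_{\pi_n}X_n\,dv_{\theta_n}-\int I_\pi W_n\,dv$ is at most

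$$\int X_n^*\,|d(v_{\theta_n}-v)|+\int_{K_n^c}X_n^*\,|dv|+\int_{K_n^c}W_n^*\,|dv|+\Delta_n|dv|(K_n).$$

This bound does not depend on $\mathcal C$. Under $\theta_n$, the process $X_n$ is a uniform empirical process, so the first two terms have means tending to zero, by Lemma 1(b) and (C3). By contiguity they are $o_{\rm pr}(1)$ under $\theta_0$ as well. The third term has mean tending to zero, by Lemma 1(b) and (S1.6).

The same argument applies without interpolation. Now use (2.3) and (S1.3). ∎

### S2.1 Proof of Theorem 1

We use a convexity argument of the kind found in Hjort and Pollard (1993). Let $t^*=J_{a,\pi}^{-1}A_{n,\pi}$. Since $(1-a_0)J\preceq J_{a,\pi}\preceq J$, the vectors $t^*$ are uniformly $O_{\rm pr}(1)$.

Fix $\varepsilon,K>0$, and let $T$ be a finite $\delta$-net of the ball of radius $K+\varepsilon$, with $\delta<\varepsilon/2$. Consider the event that, for all $\mathcal C$ and $a$, we have $\|t^*\|\le K$ and the remainder in Lemma 2 is at most $\delta$ on $T$. The lower limit of its probability is arbitrarily close to one for large $K$, whatever the value of $\delta$.

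On this event, take $t'=t^*+de$ with $\|e\|=1$, $d\ge\varepsilon$ and $\theta_0+t'/\sqrt n\in\Theta$. Choose $t\in T$ within $\delta$ of $t^*+\varepsilon e/2$. Then

$$\sqrt n\,S_{\mathcal C}(\theta_0+t/\sqrt n)=-\tfrac\varepsilon2J_{a,\pi}e+\eta_1,\qquad t'-t=(d-\varepsilon/2)(e+\eta_2),$$

where $\|\eta_1\|\le(1+\|J\|)\delta$ and $\|\eta_2\|\le2\delta/\varepsilon$. The inner product of these two vectors is negative if $\delta$ is small enough, depending only on $\varepsilon$, $a_0$ and $J$. The supergradient inequality then gives

$$h_{\mathcal C}(\theta_0+t'/\sqrt n)<h_{\mathcal C}(\theta_0+t/\sqrt n).$$

Since $\|t-t^*\|<\varepsilon$, the maximum over the closed $\varepsilon$-ball around $t^*$ is a global maximum, and all global maximizers lie in that ball. Thus, uniformly,

$$\sqrt n(\hat\theta_{\mathcal C}-\theta_0)=J_{a,\pi}^{-1}A_{n,\pi}+o_{\rm pr}(1). \tag{S2.1}$$

Lemma 2 with $t=0$ turns this into (3.1). ∎

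### S2.2 Proof of Corollary 1

Part (a) follows from (S2.1), continuity in $\pi$, and (S1.4). If $\max_jN_j/n\to0$, the Glivenko–Cantelli theorem gives $\pi=[0,1]$, for which $J_\pi=J$ and $D_\pi=0$.

For (b), take a dense sequence of finite knot sets. The histograms corresponding to the first $k$ of them are all admissible with probability tending to one. The supremum of $c^TJ_{a,\pi}^{-1}A_{n,\pi}$ over admissible histograms then lies between the maximum over these $k$ sets and the maximum over all knot sets. The difference between the two maxima has a law free of $n$, and tends to zero in probability as $k\to\infty$, by continuity. The infimum is treated alike. The result follows from (S2.1) and (S1.5), with $a=0$ giving $\hat\theta_{\rm ml}$. ∎

## S3. Proving Theorems 2 and 3

### S3.1 Proof of Theorem 2

The function $h_{\mathcal C}$ is concave, tends to $-\infty$ in both directions, and has right derivative $nS_{\mathcal C}$. Thus $S_{\mathcal C}$ is non-increasing, and

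$$\hat\theta_{\mathcal C}\le\theta\iff S_{\mathcal C}(\theta)\le0. \tag{S3.1}$$

Fix $\theta$, and let $H_n$ be the empirical distribution function of the $U_i$. Each interior knot $s$ of an admissible histogram lies in $[U_i,U_{i+1})$ for some $1\le i<n$. As $H_\theta^\pm$ are non-decreasing,

$$H_\theta^+(s)\le H_\theta^+(U_{i+1})\le i/n=H_n(s)\le H_\theta^-(U_i)\le H_\theta^-(s).$$

Convexity and concavity now give $H_\theta^+\le I_\pi H_n\le H_\theta^-$. Since $dv$ is a positive measure, (S1.2) yields $S^-(\theta)\le S_{\mathcal C}(\theta)\le S^+(\theta)$.

Cutting at the vertices of $H_\theta^-$ gives an admissible histogram which attains the lower bound. Cutting just to the left of the vertices of $H_\theta^+$ gives admissible histograms which approach the upper bound. Hence $S^-=\min_{\mathcal C}S_{\mathcal C}$ and $S^+=\sup_{\mathcal C}S_{\mathcal C}$, and the minimum may be taken over the finitely many admissible histograms with cuts at observations.

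The assertions follow from (S3.1), once we check that $S^+$ is eventually negative. Every bin of an admissible histogram starts below $Y_{(n)}$, so its conditional mean score is at most $f(z)/[1-F(z)]$, with $z=Y_{(n)}-\theta$. This tends to zero as $\theta\to\infty$, while $u(Y_i-\theta)$ tends to $u(-\infty)<0$. ∎

### S3.2 Proof of Theorem 3

We need the line crossing formula of Doob (1949). A Brownian bridge of duration $L$ crosses a line lying $d_0\ge0$ above its starting point and $d_1\ge0$ above its endpoint with probability $\exp(-2d_0d_1/L)$.

The next lemma is a bridge version of a known fact about the concave majorant of Brownian motion; see Groeneboom (1983) and Ouaki and Pitman (2022, Section 1.1). We include a short proof of the form needed here.

**Lemma 3.** *For $0<s<1$, $z\in\mathbb R$ and $x>\max(z,0)$,*

$$\Pr\big[\overline B(s)\le x\mid B(s)=z\big]=\Pr\Big[\chi_4^2\le\frac{4x(x-z)}{s(1-s)}\Big].$$

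*Proof.* We have $\overline B(s)\le x$ exactly when some line through $(s,x)$ lies above $B$. This is equivalent to $b_0+b_1\le0$, where

$$b_0=\sup_{w<s}\frac{B(w)-x}{s-w},\qquad b_1=\sup_{w>s}\frac{B(w)-x}{w-s}.$$

Given $B(s)=z$, the two pieces of $B$ are independent bridges. By the crossing formula,

$$E_0=2(x-z)\Big(b_0+\frac xs\Big),\qquad E_1=2(x-z)\Big(b_1+\frac x{1-s}\Big)$$

are independent standard exponentials. The condition $b_0+b_1\le0$ reads $2(E_0+E_1)\le4x(x-z)/[s(1-s)]$. ∎

Suppose first that (3.3) holds. Then so does (C3), and Corollary 1(b) applies. By (S1.3), $J_\pi=\int I_\pi\varphi\,dv$. Hence $-D_\pi\le r$ is equivalent to $a\int I_\pi(B_0-r\varphi)\,dv\le(1-a)r$. Maximizing over $\pi$ with Lemma 1(d), we find

$$R^-\le r\iff a\Psi(r)\le(1-a)r,\qquad\Psi(r)=\int\overline{B_0-r\varphi}\;dv. \tag{S3.2}$$

The function $\Psi$ is a finite supremum of affine functions with slopes in $[-1,0]$. It is thus continuous and non-increasing, and $R^-$ is the unique solution of (3.4). Replacing $B_0$ by $-B_0$ gives $R^+$.

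Suppose next that (3.3) fails. We first show that $\int\overline B\,dv=\infty$ almost surely, by the argument known as Jeulin's lemma. By Lemma 3, $\overline B(s)/\sqrt{s(1-s)}$ is almost surely positive, with a law free of $s$. Assume that the event $A=\{\int\overline B\,dv\le K\}$ has probability $\delta>0$. Choose $c>0$ such that $\Pr[\overline B(s)\le c\sqrt{s(1-s)}]\le\delta/2$. Then

$$K\ge\int\mathrm E[1_A\overline B(s)]\,dv(s)\ge\tfrac12c\delta\,\Lambda(v)=\infty,$$

which is a contradiction.

Now fix $t$ and work under $\theta_n=\theta_0+t/\sqrt n$, so that $X_n=X_{n,\theta_n}$ is a uniform empirical process. The function $Q_n(s)=\sqrt n[H^-_{\theta_n}(s)-s]$ is concave and non-negative. Since $H^-_{\theta_n}+1/n\ge H_n$, we also have $Q_n\ge\overline{X_n}-n^{-1/2}$. By (S1.2), for each $\varepsilon>0$,

$$\sqrt n\,S^-(\theta_n)\le\frac{1-a}{\sqrt n}\sum_{i=1}^nu(Y_i-\theta_n)-a\int_{[\varepsilon,1-\varepsilon]}\overline{X_n}\,dv+o(1).$$

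The first term has mean zero and variance at most one. Taking concave majorants is a contraction in the supremum norm, so the integral converges in distribution to $\int_{[\varepsilon,1-\varepsilon]}\overline B\,dv$. This increases to infinity as $\varepsilon\to0$.

Thus $S^-(\theta_n)<0$ with probability tending to one under $\theta_n$, and by contiguity also under $\theta_0$. By Theorem 2, $\Pr[\sqrt n(\hat\theta^--\theta_0)\le t]\to1$ for every $t$. The argument for $\hat\theta^+$ is the same, using $H^+_{\theta_n}-1/n\le H_n$ and $-X_n$. ∎

### S3.3 The example in Remark 2

Let $s_1=1/2$, $s_{k+1}\le s_k/4$ and $b_k=1/(k\sqrt{s_k})$. Define

$$\varphi(s)=\sum_{k\ge1}b_k\min(s,\,1-s,\,s_k),\qquad v=-\varphi'.$$

Then $\varphi$ is concave, and

$$\Lambda(v)\ge\sum_kb_k\sqrt{s_k/2}=\infty,\qquad\int v^2\,ds\le2\sum_{j,k}\frac{2^{-|j-k|}}{jk}<\infty.$$

Moreover, $\varphi(s)\le s(b_1+\dots+b_k)+2\sqrt{s_{k+1}}$ for every $k$. Choosing each $s_{k+1}$ small enough makes $\int_0^{1/2}ds/\varphi(s)\ge k$, so this integral is infinite. The formula $F^{-1}(s)=\int_{1/2}^sdw/\varphi(w)$ therefore defines a distribution with positive density $f=\varphi\circ F$ on all of $\mathbb R$. Its score $-f'/f=v\circ F$ is non-decreasing and square integrable, as required.

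## S4. Proving Theorem 4

By symmetry of $B_0$, the variables $R^-$ and $R^+$ have the same law.

*Parts (a) and (b).* By (S1.4), the covariance of $Z_\pi(B_0)$ and $Z_{\pi'}(B_0)$ is $J_\pi(1-J_{\pi'})$ for $\pi\subseteq\pi'$. Along a totally ordered family, $D_\pi$ is therefore distributed as the process

$$\frac{a\,\beta(\tau)}{1-a+a\tau},\qquad\tau=J_\pi,$$

where $\beta$ is a Brownian bridge. Part (a) follows from

$$1-a+a\tau=(1-a)(1-\tau)+\tau\ge2\sqrt{(1-a)\tau(1-\tau)},$$

with equality exactly when $\tau=(1-a)/(2-a)$.

By the crossing formula, the supremum over all $\tau\in[0,1]$ exceeds $r>0$ with probability $\exp[-2(1-a)r^2/a^2]=\Pr(\kappa_a\chi_2>r)$. This proves the first two claims in (b). The last follows by taking $\pi=[0,s]\cup\{1\}$, for which $J_\pi$ runs continuously from $0$ to $1$.

*Part (c).* Here $dv$ is a mass of size $2$ at $1/2$, $\varphi(s)=\min(s,1-s)$ and $Z=-2B(1/2)$. Thus $B_0-r\varphi$ has the law of $B$ given $B(1/2)=-r/2$. By (S3.2), $R^-\le r$ exactly when the concave majorant of this process at $1/2$ is at most $(1-a)r/(2a)$. For $r>0$, Lemma 3 gives

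$$\Pr(R^-\le r)=\Pr\Big[\chi_4^2\le16\cdot\frac{(1-a)r}{2a}\cdot\frac r{2a}\Big]=\Pr(\kappa_a\chi_4\le r).$$

*Part (d).* Let $\Psi_B(r)=\int\overline{B-r\varphi}\,dv$. It suffices to prove

$$4r\Psi_B(r)\overset d\to\chi_4^2\qquad\text{as }r\to\infty. \tag{S4.1}$$

Indeed, $\Psi(r)=\Psi_B(r-Z)$ lies between $\Psi_B(r+\varepsilon r)$ and $\Psi_B(r-\varepsilon r)$ with probability tending to one, for each $\varepsilon>0$. So (S4.1) also holds for $\Psi$. Taking $r=\kappa_ax$ in (S3.2) then gives

$$\Pr(R^-\le\kappa_ax)=\Pr[4r\Psi(r)\le ax^2]\to\Pr(\chi_4\le x).$$

We prove (S4.1) by locating the two maxima of $X=B-r\varphi$ near the ends of the interval, and then bounding $\Psi_B$ on both sides in terms of them.

By Karamata's theorem (Bingham, Goldie and Teugels, 1987, Section 1.5), as $s\to0$,

$$\varphi(s)\sim s|v(s)|,\qquad\int_{(0,s)}\sqrt w\,dv(w)=\int_0^s\frac{v(s)-v(w)}{2\sqrt w}\,dw=o\big(\sqrt s\,|v(s)|\big). \tag{S4.2}$$

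Corresponding statements hold at $1$. For large $r$, we may choose $e_0,e_1\to0$ with $r\varphi(e_0)=\sqrt{e_0}$ and $r\varphi(1-e_1)=\sqrt{e_1}$. Then

$$|v(e_0)|\sim\frac{\varphi(e_0)}{e_0}=\frac1{r\sqrt{e_0}}, \tag{S4.3}$$

and likewise at the other end. Note that

$$\frac{X(e_0y)}{\sqrt{e_0}}=\frac{B(e_0y)}{\sqrt{e_0}}-\frac{\varphi(e_0y)}{\varphi(e_0)}.$$

By Brownian scaling and regular variation, this process and $X(1-e_1y)/\sqrt{e_1}$ converge jointly in distribution, uniformly on bounded intervals, to $W_0(y)-y$ and $W_1(y)-y$. Here $W_0$ and $W_1$ are independent Brownian motions.

Potter's bound, from the same reference, gives a constant $c>0$ with $\varphi(e_0y)/\varphi(e_0)\ge cy^{3/4}$ for $1\le y\le1/(2e_0)$. Doob's inequality gives $\mathrm E\sup_{l\le s}B(l)^2\le8s$ for $s\le1/2$. Splitting into dyadic intervals, we obtain for $K\ge1$

$$\Pr\big(X>0\text{ somewhere on }[Ke_0,1/2]\big)\le\sum_{j\ge0}\frac{8\cdot2^{j+1}K}{c^2(2^jK)^{3/2}}=O(K^{-1/2}),$$

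uniformly for large $r$. The same bound holds on $[1/2,1-Ke_1]$.

Let $M_0$ and $M_1$ be the maxima of $X$ over the two halves of $[0,1]$, attained at $\sigma_0$ and $1-\sigma_1$. Since $\sup_y[W_j(y)-y]$ is exponential with mean $1/2$, we conclude that the $M_j/\sqrt{e_j}$ converge to independent variables with this law. Hence

$$T_r=\frac{M_0}{\sqrt{e_0}}+\frac{M_1}{\sqrt{e_1}}\overset d\to\tfrac14\chi_4^2.$$

Let $A_K$ be the event that $M_0,M_1>0$ and $X\le0$ on $[Ke_0,1-Ke_1]$. The lower limit of its probability tends to one as $K\to\infty$, and on it $0<\sigma_j<Ke_j$. We work on $A_K$, with $K$ fixed.

For the lower bound, use $\pi=\{0,\sigma_0,1-\sigma_1,1\}$. Integration by parts gives

$$\Psi_B(r)\ge\int I_\pi X\,dv=M_0\frac{\varphi(\sigma_0)}{\sigma_0}+M_1\frac{\varphi(1-\sigma_1)}{\sigma_1}+(M_1-M_0)\frac{\varphi(1-\sigma_1)-\varphi(\sigma_0)}{1-\sigma_0-\sigma_1}.$$

The last fraction tends to zero. By concavity, $\varphi(\sigma_0)/\sigma_0\ge\varphi(Ke_0)/(Ke_0)\sim\varphi(e_0)/e_0$, and this is bounded away from zero. The same holds at the other end. So (S4.3) yields $r\Psi_B(r)\ge[1-o(1)]T_r$.

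For the upper bound, the line

$$s\mapsto\frac{M_0(1-s)}{1-Ke_0}+\frac{M_1s}{1-Ke_1}$$

lies above $X$, and hence above $\overline X$. Furthermore,

$$\int_{[e_0,1)}(1-s)\,dv=\varphi(e_0)+(1-e_0)|v(e_0)|\sim\frac1{r\sqrt{e_0}},$$

and similarly $\int_{(0,1-e_1)}s\,dv\sim1/(r\sqrt{e_1})$. The interval $[e_0,1-e_1)$ therefore contributes at most $[1+o(1)]T_r$ to $r\Psi_B(r)$. Outside this interval, use $\overline X\le\overline B\le B^*$. By Lemma 1(b), (S4.2) and (S4.3), the resulting contribution has mean $o(1)$.

Thus $r\Psi_B(r)=T_r+o_{\rm pr}(1)$, which proves (S4.1). ∎

## S5. Proving Theorem 5

For fixed $\theta$, the score $S_{\mathcal C}(\theta)$ is the sample mean of a non-decreasing function of $y$. This function lies between $-(f/F)(y-\theta)$ and $[f/(1-F)](y-\theta)$, which are the conditional means of the score below and above $y$. In particular, it is bounded in absolute value by $m(y-\theta)$. Truncating it at $\pm K$ and integrating by parts gives

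$$\sup_{\mathcal C}|S_{\mathcal C}(\theta)-\sigma_{\mathcal C}(\theta)|\le2K\|F_n-G\|_\infty+\int_{m(y-\theta)>K}m(y-\theta)\,d(F_n+G)(y).$$

Letting first $n$ and then $K$ tend to infinity shows that the left side tends to zero almost surely.

Each $\sigma_{\mathcal C}$ is continuous, and for $\theta<\theta'$,

$$\sigma_{\mathcal C}(\theta)-\sigma_{\mathcal C}(\theta')\ge(1-a)\,\mathrm E[u(Y-\theta)-u(Y-\theta')]>0. \tag{S5.1}$$

The hazard rate $f/(1-F)$ is non-decreasing and vanishes at $-\infty$. Hence the bound

$$\sigma_{\mathcal C}(\theta)\le(1-a)\,\mathrm E\,u(Y-\theta)+a\,\mathrm E\,[f/(1-F)](Y-\theta)$$

is negative for large $\theta$. With the symmetric lower bound, this shows that the $\theta_{\mathcal C}$ are well defined and that $\theta^\pm$ are finite.

If $\theta>\theta^+$, then (S5.1) gives $\sup_{\mathcal C}\sigma_{\mathcal C}(\theta)<0$. By (S3.1), $\hat\theta^+\le\theta$ eventually. Conversely, each fixed histogram is eventually admissible and satisfies $\hat\theta_{\mathcal C}\to\theta_{\mathcal C}$. Thus $\hat\theta^+\to\theta^+$ almost surely, and likewise $\hat\theta^-\to\theta^-$.

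By (S1.2), $\int_{\mathbb R}[G(y+\theta_0)-F(y)]\,du(y)=0$. The measure $du$ has full support, so the continuous integrand takes both signs unless $G$ belongs to the model. For the histogram with a single cut at $c$,

$$\sigma_{\mathcal C}(\theta_0)=a\,m(c-\theta_0)\,[F(c-\theta_0)-G(c)].$$

This too takes both signs, and therefore $\theta^-<\theta_0<\theta^+$.

Finally, consider the normal model. Put $\theta=\theta_0-r$ with $r\ge0$, and $x(s)=G(\Phi^{-1}(s)+\theta)-s$. Take finite knot sets $\pi_k$ increasing to a dense subset of $\{x=\overline x\}$. Then $0\le I_{\pi_k}x\uparrow\overline x\ge\max(x,0)$. By (S1.2) and monotone convergence,

$$\inf_{\mathcal C}\sigma_{\mathcal C}(\theta)\le(1-a)r-a\int_{\mathbb R}[G(y+\theta)-\Phi(y)]_+\,dy.$$

Let $W$ be the integral in the theorem. At $r=0$ the last integral equals $W/2$, because $\theta_0$ is the mean of $G$. Shifting $G$ by $r$ changes it by at most $r$. Hence $\inf_{\mathcal C}\sigma_{\mathcal C}(\theta_0-r)\le r-aW/2$, which is negative for $r<aW/2$. It follows that $\theta_0-\theta^-\ge aW/2$, and the bound for $\theta^+$ is symmetric. ∎
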